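\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AQ}{\mathcal A^{\rm QVI}}
\newcommand{\AP}{\bar{\mathcal A}^{\rm QVI}}
\newcommand{\AH}{\mathcal A^{\rm HB}}

\title{A Short Proof of Acceleration for Heavy-Ball Q-Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lee's theorem that small heavy-ball momentum lowers the
joint spectral radius (JSR) of Q-value iteration (QVI) whenever the projected QVI
family has a smaller JSR than the full one. First, we turn this gap into a norm in
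which all QVI modes are averaged maps, up to scaling. A change of variables then
shows that every heavy-ball step is a contraction. Both steps are applications of
the triangle inequality, and the JSR enters only through its definition. The proof
also gives an explicit momentum range and the exact rate, and it shows that no gap
is needed when the step-size is less than one.
\end{abstract}

\section{Introduction}

Q-value iteration (QVI) solves a discounted Markov decision process (MDP) by
repeated use of the Bellman optimality operator $F$~\citep{puterman}. With the
heavy-ball term of \citet{polyak}, the iteration reads
\begin{equation}
  Q_{k+1}=Q_k+\alpha(F(Q_k)-Q_k)+\eta(Q_k-Q_{k-1}),
  \label{eq:update}
\end{equation}
with step-size $\alpha\in(0,1]$ and momentum $\eta>0$. Setting $\eta=0$ gives
standard QVI. The error follows a switched linear system (SLS) with one matrix
for each policy, and the worst-case rate of that system is a joint spectral radius
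(JSR). \citet[Theorem~6.1]{lee-hb} proved that if standard QVI becomes strictly
faster once the constant vectors are projected out, then every sufficiently small
$\eta>0$ strictly lowers the JSR.

The obstacle to a direct proof is the negative coefficient of $Q_{k-1}$. Applied to
\eqref{eq:update} as it stands, the triangle inequality loses this sign, and with
it the benefit of momentum. We remove the sign by an identity: if $\eta=t^2$ and
$x^+=Ax+\eta(x-y)$, then for every scalar $\delta$,
\begin{equation}
  x^+-tx=(A-\delta I)x+(\delta-2t+t^2)\,x+t\,(x-ty).
  \label{eq:key}
\end{equation}
For $\delta>0$ and small $t>0$, the scalar coefficients of the last two terms are
positive. The triangle inequality then gives the exact rate, provided that
subtracting $\delta I$ from a QVI matrix $A$ lowers its norm by $\delta$. When
$\alpha<1$, the maximum norm has this property. Under Lee's hypothesis, a norm with
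this property can be written down for every $\alpha\in(0,1]$.

\section{Related Work}

The theorem, its SLS formulation, and the quadratic \eqref{eq:f} below are due to
\citet{lee-hb}, whose proof is the only one we know. That proof splits the
heavy-ball family into a $2\times2$ block and a projected heavy-ball family by the
block triangular JSR formula. The first block is treated with the Jury criterion.
For the second, the JSR is computed at $\eta=0$ and the continuity theorem for the
JSR is invoked, which leaves the momentum range unspecified. Convergence of the
iterates then comes from a separate Lyapunov series. Our proof does not split or
project the heavy-ball system, and it needs neither the triangular formula, the
Jury criterion, the zero-momentum computation, nor the continuity theorem. One
inequality gives both the JSR bound and convergence. In related papers,
\citet{lee-ql} applies the splitting to a corrected form of Q-learning, and
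\citet{lee-geometry} gives conditions on the MDP that produce a gap.

Earlier analyses of momentum in value iteration, by \citet{farahmand} and
\citet{goyal}, obtain fixed-policy rates from eigenvalues. \citet{maulen} study
inertial fixed-point iterations in Hilbert spaces, a setting that excludes the
norms used here.

Our tools have classical sources. Subtracting a multiple of the preceding iterate
to make the coefficients of a multistep recursion nonnegative is a technique from
numerical differential equations~\citep{hrs,hr}, and \eqref{eq:key} is an instance
of it. Condition \eqref{eq:avg} below is known in that field as a circle
condition~\citep{kraaijevanger}. The supremum over products in the proof of
Lemma~\ref{lem:norm} is the construction of \citet{rota}, and the lemma is close in
spirit to the theorems of \citet{beyn} and \citet{vladimirov}, which make families
with convergent products paracontracting in a suitable norm. Our contribution is to
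combine these ideas into a proof of acceleration. We prove what we need from each.

\section{Preliminaries}

The main text gives the constructions and statements, and
Appendix~\ref{app:proofs} contains the proofs.

\subsection{Notation and Joint Spectral Radius}

We write $\one$ for the all-ones vector and $(x,y)$ for the column obtained by
stacking $x$ on $y$. The members of a finite family $\mathcal H$ of square matrices
are called its modes, and its JSR is
\[
  \rho(\mathcal H):=\lim_{k\to\infty}\ \max_{A_1,\ldots,A_k\in\mathcal H}
  \|A_k\cdots A_1\|^{1/k}.
\]
By equivalence of norms, every norm gives the same limit. In particular,
$\rho(\mathcal H)\le\lambda$ if all modes have operator norm at most $\lambda$ with
respect to one vector norm.

\subsection{Discounted Markov Decision Processes}

Fix finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and put
$n:=|\mathcal S||\mathcal A|$. An MDP is given by a row-stochastic transition
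matrix $P\in\R^{n\times|\mathcal S|}$, expected rewards $R\in\R^n$, and a discount
factor $\gamma\in(0,1)$. For $Q\in\R^n$, let
\[
  V_Q(s):=\max_{a\in\mathcal A}Q(s,a),\qquad F(Q):=R+\gamma PV_Q,
\]
and let $Q^\star$ be the fixed point of $F$. The deterministic policies
$\pi:\mathcal S\to\mathcal A$ form a finite set $\Theta$. Each defines a
row-stochastic matrix $\Pi^\pi$ by $(\Pi^\pi Q)(s):=Q(s,\pi(s))$.

\section{A Common Norm for Standard QVI}

The modes of standard QVI and their benchmark rate are
\[
  A_\pi^{\rm QVI}:=(1-\alpha)I+\alpha\gamma P\Pi^\pi,\qquad
  \AQ:=\{A_\pi^{\rm QVI}:\pi\in\Theta\},\qquad
  r:=1-\alpha(1-\gamma)\in(0,1).
\]
Each $A\in\AQ$ is nonnegative and satisfies $A\one=r\one$. A product of $k$ modes
therefore has $\infty$-norm exactly $r^k$, so that
\[
  \rho(\AQ)=r.
\]
Take an orthonormal basis of $\one^\perp$ as the columns of a matrix $U$. The
projected family is
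\[
  \AP:=\{\bar A:A\in\AQ\},\qquad \bar A:=U^\top AU,
\]
with the convention $\rho(\AP)=0$ if $n=1$.

We look for a number $\delta\in(0,r)$ and a norm $\|\cdot\|$ on $\R^n$ such that
\begin{equation}
  \|(A-\delta I)x\|\le(r-\delta)\|x\|
  \qquad\text{for all }A\in\AQ,\ x\in\R^n.
  \label{eq:avg}
\end{equation}
This says that each $A/r$ is averaged: it is a convex combination of the identity,
with weight $\delta/r$, and a nonexpansive map. The next lemma is our only use of
the projected family.

\begin{lemma}
\label{lem:norm}
If $\delta>0$ and $\rho(\AP)<r-3\delta$, then some norm on $\R^n$ satisfies
\eqref{eq:avg}.
\end{lemma}

\section{Heavy-Ball QVI}

The heavy-ball modes are
\[
  A_\pi^{\rm HB}:=
  \begin{bmatrix}A_\pi^{\rm QVI}+\eta I&-\eta I\\ I&0\end{bmatrix},
  \qquad \AH:=\{A_\pi^{\rm HB}:\pi\in\Theta\}.
\]
For the iterates of \eqref{eq:update}, started from arbitrary $Q_{-1}$ and $Q_0$,
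put $e_k:=Q_k-Q^\star$ and $w_k:=(e_k,e_{k-1})$. The following form of the SLS
representation of \citet[Lemma~5.2]{lee-hb} links the modes to the iterates. It is
not needed for the comparison of the JSRs.

\begin{lemma}
\label{lem:sls}
For each $k\ge0$, the vector $w_{k+1}$ is a convex combination of the vectors
$A_\pi^{\rm HB}w_k$, $\pi\in\Theta$.
\end{lemma}

If $\lambda$ is a root of
\begin{equation}
  f(z):=z^2-(r+\eta)z+\eta,
  \label{eq:f}
\end{equation}
then $A_\pi^{\rm HB}(\lambda\one,\one)=\lambda\,(\lambda\one,\one)$ for every
$\pi$. We measure a pair $(x,y)$ by the two vectors $x$ and $x-ty$ that occur in
\eqref{eq:key}, scaled so that they have equal size on this common eigenvector.

\begin{proposition}
\label{prop:contraction}
Let a norm satisfy \eqref{eq:avg} with $\delta\in(0,r)$. Let
$0<\eta\le(1-\sqrt{1-\delta})^2$ and $t:=\sqrt\eta$. Then $f$ has real roots, the
larger root $\lambda$ lies in $(t,r)$, and the norm
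\[
  N(x,y):=\max\left\{\frac{\|x\|}{\lambda},\ \frac{\|x-ty\|}{\lambda-t}\right\}
\]
satisfies $N(A_\pi^{\rm HB}w)\le\lambda N(w)$ for all $\pi\in\Theta$ and
$w\in\R^{2n}$. Consequently,
\[
  \rho(\AH)=\lambda<r
  \qquad\text{and}\qquad
  N(w_k)\le\lambda^kN(w_0)\quad(k\ge0).
\]
\end{proposition}

\section{Global JSR Improvement}

Together, Lemma~\ref{lem:norm} and Proposition~\ref{prop:contraction} give the main
theorem.

\begin{theorem}
\label{thm:main}
Let $0<\alpha\le1$ and suppose that $\rho(\AP)<\rho(\AQ)$. Put
\[
  \delta:=\tfrac14\bigl(\rho(\AQ)-\rho(\AP)\bigr),\qquad
  \eta_0:=(1-\sqrt{1-\delta})^2>0.
\]
Then, for every $0<\eta\le\eta_0$,
\begin{equation}
  \rho(\AH)=\lambda:=\frac{r+\eta+\sqrt{(r+\eta)^2-4\eta}}{2}<\rho(\AQ).
  \label{eq:main}
\end{equation}
Moreover, the errors of \eqref{eq:update} satisfy
$\|w_k\|_2\le C\lambda^k\|w_0\|_2$, with $C$ independent of $k$, $Q_{-1}$, and
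$Q_0$.
\end{theorem}

This contains Theorem~6.1 of \citet{lee-hb}, which asserts the strict inequality
and exponential convergence for $0<\eta<\min\{r^2,\eta_0\}$, with some $\eta_0>0$.

When $\alpha<1$, the modes already contain a multiple of the identity. We can then
do without Lemma~\ref{lem:norm}, and hence without the gap.

\begin{corollary}
\label{cor:relaxed}
If $0<\alpha<1$ and $0<\eta\le(1-\sqrt\alpha)^2$, then \eqref{eq:main} and the
error bound of Theorem~\ref{thm:main} hold for every finite discounted MDP.
\end{corollary}

As in Lee's theorem, the benchmark in both statements is standard QVI with the same
step-size $\alpha$.

\section{Example}

At $\alpha=1$, the gap hypothesis cannot be dropped. Consider a deterministic cycle
on four states with a single action, the chain on which \citet{goyal} show that
their accelerated policy evaluation can diverge. The only QVI mode is $\gamma P$,
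and it has an eigenvector $v$ with eigenvalue $i\gamma$. For any $\eta>0$, each
solution of
\[
  z+\eta/z=\eta+i\gamma
\]
is an eigenvalue of the heavy-ball mode, with eigenvector $(zv,v)$. The two
solutions have product $\eta$, so one of them has $|z|^2\ge\eta$. Imaginary parts
give $(1-\eta/|z|^2)\operatorname{Im}z=\gamma$, where the first factor lies in
$[0,1)$. Hence $\rho(\AH)\ge|z|>\gamma=\rho(\AQ)$ for every $\eta>0$.

\section{Conclusion}

Small momentum accelerates QVI whenever the rescaled QVI modes are averaged in a
common norm. Such a norm is supplied either by a gap in the projected JSR or by a
step-size below one. Given the norm, identity \eqref{eq:key} and the triangle
inequality determine the heavy-ball JSR exactly.

\appendix

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:norm}}

\begin{proof}
For $A\in\AQ$, the matrix $A-rI$ annihilates $\one$, so
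\begin{equation}
  A-rI=(A-rI)UU^\top.
  \label{eq:factor}
\end{equation}
Multiplying on the left by $U^\top$ gives $U^\top A=\bar AU^\top$. Put
$\beta:=r-3\delta$ and $K:=\max_{A\in\AQ}\|A-rI\|_2$, and define the seminorm
\[
  p(x):=K\,\sup_{k\ge0}\ \max_{A_1,\ldots,A_k\in\AQ}
  \beta^{-k}\|U^\top A_k\cdots A_1x\|_2.
\]
It is finite because $U^\top A_k\cdots A_1=\bar A_k\cdots\bar A_1U^\top$ and
$\rho(\AP)<\beta$. Shifting $k$ by one gives $p(Ax)\le\beta p(x)$. The term $k=0$
and \eqref{eq:factor} give $\|Ax-rx\|_2\le p(x)$. Hence the norm
$\|x\|:=\delta\|x\|_2+p(x)$ satisfies
\[
  \|Ax-\delta x\|
  \le\delta\bigl((r-\delta)\|x\|_2+p(x)\bigr)+(\beta+\delta)p(x)
  =(r-\delta)\|x\|.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sls}}

\begin{proof}
For each state $s$, we have
$\min_a e_k(s,a)\le V_{Q_k}(s)-V_{Q^\star}(s)\le\max_a e_k(s,a)$. These bounds place
$V_{Q_k}-V_{Q^\star}$ in a box whose vertices all have the form $\Pi^\pi e_k$, so it
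is a convex combination of such vectors. Substitute this combination into
\[
  e_{k+1}=(1-\alpha)e_k+\alpha\gamma P(V_{Q_k}-V_{Q^\star})+\eta(e_k-e_{k-1}).
  \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:contraction}}

\begin{proof}
Since $0<t\le1-\sqrt{1-\delta}$, we have $t\le2t-t^2\le\delta<r$. Thus
\[
  f(t)=t(2t-t^2-r)<0<\eta(1-r)=f(r),
\]
so the roots of $f$ are real and the larger one, $\lambda$, lies in $(t,r)$.

Suppose that $N(x,y)\le1$, that is, $\|x\|\le\lambda$ and $\|x-ty\|\le\lambda-t$.
Write $A_\pi^{\rm HB}(x,y)=(x^+,x)$, where $x^+=A_\pi^{\rm QVI}x+\eta(x-y)$. By
\eqref{eq:key}, \eqref{eq:avg}, and $f(\lambda)=0$,
\begin{align*}
  \|x^+-tx\|&\le(r-\delta)\lambda+(\delta-2t+t^2)\lambda+t(\lambda-t)
   =(r+\eta)\lambda-\eta-t\lambda=\lambda(\lambda-t),\\
  \|x^+\|&\le\|x^+-tx\|+t\|x\|\le\lambda^2.
\end{align*}
These two bounds say that $N(x^+,x)\le\lambda$. By homogeneity,
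$N(A_\pi^{\rm HB}w)\le\lambda N(w)$ for all $w$.

It follows that $\rho(\AH)\le\lambda$, and equality holds because $\lambda$ is an
eigenvalue of every mode. Finally, Lemma~\ref{lem:sls} and the convexity of $N$ give
$N(w_{k+1})\le\lambda N(w_k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:relaxed}}

\begin{proof}
In the theorem, $\rho(\AP)=r-4\delta<r-3\delta$, so Lemma~\ref{lem:norm} provides a
norm satisfying \eqref{eq:avg}. In the corollary, the maximum norm satisfies
\eqref{eq:avg} with $\delta=1-\alpha$, because
$A_\pi^{\rm QVI}-\delta I=\alpha\gamma P\Pi^\pi$ has $\infty$-norm
$\alpha\gamma=r-\delta$. In both cases $0<\delta<r$, and
Proposition~\ref{prop:contraction} gives \eqref{eq:main}. It also gives the error
bound, since $N$ is equivalent to the Euclidean norm.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beyn and Elsner(1997)]{beyn}
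W.-J. Beyn and L. Elsner. Infinite products and paracontracting matrices.
\emph{Electronic Journal of Linear Algebra}, 2:1--8, 1997.

\bibitem[Farahmand and Ghavamzadeh(2021)]{farahmand}
A.-M. Farahmand and M. Ghavamzadeh. PID accelerated value iteration algorithm.
In \emph{International Conference on Machine Learning}, PMLR 139:3143--3153, 2021.

\bibitem[Goyal and Grand-Cl\'ement(2023)]{goyal}
V. Goyal and J. Grand-Cl\'ement. A first-order approach to accelerated value
iteration. \emph{Operations Research}, 71(2):517--535, 2023. The four-state example
is cited from the preprint arXiv:1905.09963.

\bibitem[Hundsdorfer and Ruuth(2006)]{hr}
W. Hundsdorfer and S. J. Ruuth. On monotonicity and boundedness properties of linear
multistep methods. \emph{Mathematics of Computation}, 75:655--672, 2006.

\bibitem[Hundsdorfer et~al.(2003)]{hrs}
W. Hundsdorfer, S. J. Ruuth, and R. J. Spiteri. Monotonicity-preserving linear
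multistep methods. \emph{SIAM Journal on Numerical Analysis}, 41:605--623, 2003.

\bibitem[Kraaijevanger(1991)]{kraaijevanger}
J. F. B. M. Kraaijevanger. Contractivity of Runge--Kutta methods.
\emph{BIT}, 31:482--528, 1991.

\bibitem[Lee(2026a)]{lee-hb}
D. Lee. Spectral analysis of heavy-ball Q-value iteration. arXiv:2607.22627, 2026.

\bibitem[Lee(2026b)]{lee-ql}
D. Lee. Heavy-ball Q-learning with residual weighting correction.
arXiv:2606.27112, 2026.

\bibitem[Lee(2026c)]{lee-geometry}
D. Lee. Beyond the Bellman fixed point: Geometry and fast policy identification in
value iteration. arXiv:2604.17457, 2026.

\bibitem[Maul\'en et~al.(2022)]{maulen}
J. J. Maul\'en, I. Fierro, and J. Peypouquet. Inertial Krasnoselskii--Mann
iterations. arXiv:2210.03791, 2022.

\bibitem[Polyak(1964)]{polyak}
B. T. Polyak. Some methods of speeding up the convergence of iteration methods.
\emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

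\bibitem[Puterman(1994)]{puterman}
M. L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic
Programming}. Wiley, 1994.

\bibitem[Rota and Strang(1960)]{rota}
G.-C. Rota and G. Strang. A note on the joint spectral radius.
\emph{Indagationes Mathematicae}, 22:379--381, 1960.

\bibitem[Vladimirov et~al.(2000)]{vladimirov}
A. Vladimirov, L. Elsner, and W.-J. Beyn. Stability and paracontractivity of
discrete linear inclusions. \emph{Linear Algebra and its Applications},
312:125--134, 2000.

\end{thebibliography}

\end{document}
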